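\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}
\numberwithin{equation}{section}
\numberwithin{algorithm}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\rms}{\mathrm{rms}}

\title{Linking Tensor Train Skeletons without Compounding Errors}
\author{Claude}
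\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A tensor-train (TT) skeleton approximation joins fibers of an order-$d$ tensor through small link matrices. Outside a perturbative regime, existing error bounds multiply one amplification factor per dimension or per level of a binary tree. We show that a different choice of links removes this compounding for every skeleton, without adding pivots. With links computed from the whole tensor, squared local errors add. Hence every real tensor has a skeleton approximation, with at most $r$ row and column pivots per unfolding, whose Frobenius error is at most $r+1$ times the TT-SVD bound. Links can also be computed from the skeleton entries alone, by one regularized Riccati sweep. If the matrix cross of each unfolding has entrywise error at most $\eta$ and interpolation coefficients at most $\kappa$, the sweep with parameter $2\eta/\kappa$ has root-mean-square error at most $(1+4dr\kappa)\eta$. Linear growth in $d$ is unavoidable here. Finally, if we solve one linear system per entry, so that the output is no longer a TT, neither pivot search nor incoherence is needed. Under any distribution, one batch of polynomially many entries, chosen from unlabeled samples, recovers a tensor of low TT rank outside a set of small probability, and the recovery is stable. In particular, finite and weighted automata on words of fixed length are PAC learnable with a single round of membership queries.
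\end{abstract}

\section{Introduction}
Discretizing a function of $d$ variables gives a tensor with $n^d$ entries, which are too many to store or to read. The tensor-train (TT) format addresses storage, and the TT-SVD finds an approximation within a factor $\sqrt{d-1}$ of the best one~\cite{Ose}. Interpolation-based methods~\cite{OT,Sav} address reading. They select pivots in every unfolding, evaluate the fibers through these pivots, and join neighboring groups of fibers by small matrices, which we call \emph{links}.

For matrices the accuracy of such approximations is well understood. Some cross of $r$ rows and columns is within a factor $r+1$ of optimal in the Frobenius norm~\cite{ZO}, and a maximum-volume cross is within $(r+1)^2$ in the Chebyshev norm~\cite{GT}. For tensors, the bounds known to us compound the matrix factors. Savostyanov~\cite{Sav} obtains a Chebyshev bound in which a factor involving $r$ and a condition number is raised to the power $\lceil\log_2d\rceil$. He also has a bound linear in $d$, valid when the error is small compared with the inverse of that condition number. Osinsky~\cite{Osi} removes the condition number and is left with $(2r)^{\mathcal O(\log d)}$. The Frobenius bounds of Qin et al.~\cite{Qin} again have exponent $\lceil\log_2d\rceil$, and the least squares bounds of~\cite{HNP} are exponential in the depth of the dimension tree.

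Hayes, Qiu, and Shi~\cite{HQS} propose to improve an existing skeleton by post-processing. Their projection enhanced interpolation-based decomposition (PEID) combines projections with uniform oversampling and works well in experiments. Its analysis leaves two difficulties:
\begin{enumerate}[leftmargin=*,noitemsep]
\item The error at the $k$th unfolding is multiplied by the interpolation norms of all earlier unfoldings. The bounds are therefore exponential in $d$, even when the links are computed from the whole tensor.
\item The data missed by the skeleton are controlled only under complete pivoting or incoherence. Moreover, the skeleton itself comes from an adaptive search, which limits parallel evaluation of the entries.
\end{enumerate}
We treat these difficulties with two changes to the way the fibers are assembled.
\begin{itemize}[leftmargin=*,noitemsep]
\item We let each link depend on the other links, instead of computing it from one unfolding in isolation.
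\item We view the TT cross formula as the solution of a block bidiagonal linear system, and we regularize the system as a whole. Minimizing the residual on average gives a TT. Minimizing it separately for each entry gives an approximation that tolerates missed data.
\end{itemize}

The first change turns the PEID format into one in which squared local errors add (Theorem~\ref{thm:link}). It follows that $r$ pivots always suffice for the quasi-optimality factor $(r+1)\sqrt{d-1}$, the product of the matrix cross factor and the TT-SVD factor (Theorem~\ref{thm:exist}). These links use the whole tensor. \textbf{TT-Link} (Algorithm~\ref{alg:link}) uses only the entries that a TT cross has already read. Given a regularization parameter matched to the local error level, its root-mean-square error grows linearly in $d$ (Theorem~\ref{thm:sweep} and Corollary~\ref{cor:cross}). \textbf{TT-Link-E} (Algorithm~\ref{alg:entry}) is the entrywise variant. It does not return a TT, but with a purely random skeleton it is accurate on most entries, for any sampling distribution and without incoherence (Theorems~\ref{thm:exact} and~\ref{thm:stable}).

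Several tools are borrowed. Nested orthogonal projections are the basis of the TT-SVD analysis~\cite{Ose}, and the volume sampling identities are as in~\cite{DW,CK}. Regularized inverses in matrix skeletons go back to~\cite{GTZ}, and are combined with uniform sampling in~\cite{CD}. Our sweep is the Riccati recursion of linear-quadratic control with random coefficients~\cite{Ber}, and the leave-one-out argument is standard for ridge regression~\cite{MR}. Closest to TT-Link-E is the work of Golowich, Liu, and Shetty~\cite{GLS} on language models. They avoid exponential error growth by solving jointly for the coefficients at all positions, and they find their index sets adaptively. Skeletons built from prefixes and suffixes of samples are used numerically in~\cite{PPP}.

Section~\ref{sec:prelim} fixes notation and recalls the skeleton format. Section~\ref{sec:main} presents the algorithms and their error bounds, and Section~\ref{sec:ex} gives three explicit examples. The main proofs are in the appendices. All results assume exact arithmetic.

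\section{Tensor notations and skeletonized decompositions}\label{sec:prelim}

\subsection{Tensor notations and the TT format}
Let $\X$ be a tensor indexed by $[n]^d$, with $d\ge2$. It is real unless stated otherwise. A multi-index $i$ has prefix $i_{\le k}$ and suffix $i_{>k}$, and the $k$th unfolding is the matrix $X_k(i_{\le k},i_{>k})=\X(i)$. The TT ranks of $\X$ are the ranks of $X_1,\dots,X_{d-1}$. We write $\|\cdot\|$ for the Euclidean norm of a vector, $\E_i$ for the uniform average over $i$, and
\[
\|\X\|_\rms=(\E_i\,\X(i)^2)^{1/2}=n^{-d/2}\|\X\|_F .
\]
For a target rank $r\ge1$, let $\Delta_k$ be the Frobenius distance from $X_k$ to the matrices of rank at most $r$, and set
\[
\Delta^2=\Delta_1^2+\dots+\Delta_{d-1}^2,\qquad \Delta_0=\Delta_d=0 .
\]
The TT-SVD has error at most $\Delta$, and $\Delta\le\sqrt{d-1}\,\|\X-\mathcal T\|_F$ for every $\mathcal T$ with TT ranks at most $r$~\cite{Ose}.

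\subsection{Skeletonized tensor decomposition}
A \emph{skeleton} consists of lists $\I_{\le k}$ of rows and $\J_{>k}$ of columns of $X_k$, for $1\le k\le d-1$. The lists need not be nested. Both $\I_{\le0}$ and $\J_{>d}$ contain only the empty index. Let $R_k=X_k(\I_{\le k},:)$ and $C_k=X_k(:,\J_{>k})$. The \emph{skeleton entries} form the small matrices
\[
H_k=X_k(\I_{\le k},\J_{>k})\quad(1\le k<d),\qquad
M_k(a)=\X(\I_{\le k-1},a,\J_{>k})\quad(1\le k\le d,\ a\in[n]).
\]
Given links $Y_k$ of size $|\J_{>k}|\times|\I_{\le k}|$, the skeleton approximation is the TT
\begin{equation}\label{eq:format}
\tilde\X(i)=M_1(i_1)\,Y_1\,M_2(i_2)\,Y_2\cdots Y_{d-1}\,M_d(i_d).
\end{equation}
Its TT ranks are at most the list lengths. The classical links are $Y_k=H_k^{-1}$~\cite{OT}, and the PEID links are $Y_k=C_k^\dagger X_kR_k^\dagger$. For the latter, when each $R_k$ has full row rank, it is shown in~\cite[Appendix B]{HQS} that
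\begin{equation}\label{eq:old}
\|\X-\tilde\X\|_F\le\sum_{k=1}^{d-1}\Bigl(\prod_{j<k}\gamma_j\Bigr)\bigl(\epsilon_k^{\rm row}+\epsilon_k^{\rm col}\bigr),
\end{equation}
where $\gamma_k=\|X_kR_k^\dagger\|_2\ge1$, $\epsilon_k^{\rm row}=\|X_k-X_kR_k^\dagger R_k\|_F$, and $\epsilon_k^{\rm col}=\|X_k-C_kC_k^\dagger X_k\|_F$.

We describe the quality of a skeleton by \emph{coefficient matrices} $A_k$ and $B_k$. These are arbitrary matrices of the sizes required in $X_k\approx A_kR_k$ and $X_k\approx C_kB_k$. Let $\cE^{(k)}$ and $\cF^{(k)}$ be the tensors whose $k$th unfoldings are
\[
X_k-A_kR_k\qquad\text{and}\qquad X_k-C_kB_k .
\]
We set $A_0=B_d=1$ and $\cE^{(0)}=\cF^{(d)}=0$.

\section{Links that do not compound errors}\label{sec:main}

\subsection{Projection enhanced links}
The $k$th group of fibers, taken alone, gives the local approximation
\[
\Z^{(k)}(i)=A_{k-1}(i_{\le k-1},:)\,M_k(i_k)\,B_k(:,i_{>k}),\qquad \tau_k=\|\X-\Z^{(k)}\|_F .
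\]
We define links from left to right by
\begin{equation}\label{eq:projlink}
\tilde C_k(i_{\le k},:)=M_1(i_1)Y_1\cdots Y_{k-1}M_k(i_k),\qquad Y_k=\tilde C_k^\dagger A_k .
\end{equation}
The next two theorems are proved in Appendix~\ref{app:format}.

\begin{theorem}\label{thm:link}
For every skeleton and all coefficient matrices, the links~\eqref{eq:projlink} give
\[
\|\X-\tilde\X\|_F^2\le\tau_1^2+\dots+\tau_d^2 .
\]
\end{theorem}

With $A_k=X_kR_k^\dagger$, the new links are $\tilde C_k^\dagger X_kR_k^\dagger$. They differ from the PEID links only in that the true columns $C_k$ are replaced by the columns reconstructed so far. The $(k-1)$st unfolding of $\X-\Z^{(k)}$ is that of $\cE^{(k-1)}$ plus $A_{k-1}\cF^{(k)}(\I_{\le k-1},:)$. For distinct pivots and $B_k=C_k^\dagger X_k$, we therefore get
\[
\|\X-\tilde\X\|_F^2\le\sum_{k=1}^d\bigl(\epsilon_{k-1}^{\rm row}+\gamma_{k-1}\epsilon_k^{\rm col}\bigr)^2,
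\qquad \gamma_0=1,\quad \epsilon_0^{\rm row}=\epsilon_d^{\rm col}=0 .
\]
Each product in~\eqref{eq:old} has become a single factor.

Theorem~\ref{thm:link} also characterizes good skeletons. Let $\tau_k^*$ be the infimum of $\tau_k$ over $A_{k-1}$ and $B_k$, which occur in no other $\tau_j$. Every tensor~\eqref{eq:format} has the form $\Z^{(k)}$. So the infimum of the error over all links lies between $\max_k\tau_k^*$ and $\sqrt d\,\max_k\tau_k^*$.

\begin{theorem}\label{thm:exist}
For every real tensor $\X$ and every $r\ge1$, there are a skeleton with $|\I_{\le k}|=|\J_{>k}|\le r$, not necessarily nested, and links such that
\[
\|\X-\tilde\X\|_F\le(r+1)\,\Delta\le(r+1)\sqrt{d-1}\,\min_{\mathcal T}\|\X-\mathcal T\|_F ,
\]
where the minimum is over tensors with TT ranks at most $r$.
\end{theorem}

No oversampling, spectral gap, or smallness of the error is required.

\subsection{Links computed from the skeleton entries}
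The links~\eqref{eq:projlink} need the exponentially large matrices $A_k$. To avoid them, fix a multi-index $i$ and consider the following equations for row vectors $c_1,\dots,c_{d-1}$:
\begin{equation}\label{eq:system}
c_kH_k=c_{k-1}M_k(i_k),\qquad 1\le k\le d-1,\qquad c_0=1 .
\end{equation}
When the $H_k$ are invertible, forward substitution gives the classical TT cross value $c_{d-1}M_d(i_d)$. This substitution is the source of the compounding. We replace it by minimization of
\begin{equation}\label{eq:Phi}
\Phi_i(c)=\sum_{k=1}^{d-1}\Bigl(\|c_{k-1}M_k(i_k)-c_kH_k\|^2+\lambda^2\|c_k\|^2\Bigr),\qquad\lambda>0 .
\end{equation}
Call a family $c$ \emph{causal} if each $c_k$ is a function of $i_{\le k}$. Minimizing $\E_i\Phi_i(c)$ over causal families is a least squares problem with exponentially many unknowns. Its solution nevertheless has the form $c_k=c_{k-1}M_k(i_k)Y_k$, and Algorithm~\ref{alg:link} computes these links.

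\begin{algorithm}[ht]
\caption{TT-Link: links from the skeleton entries.}\label{alg:link}
\begin{algorithmic}[1]
\Require Skeleton entries $H_k$ and $M_k(a)$, and a parameter $\lambda>0$.
\Ensure Links $Y_1,\dots,Y_{d-1}$ for~\eqref{eq:format}.
\State Set $P_{d-1}=\lambda^2I$.
\For{$k=d-1,\dots,1$}
\State Set $Y_k=H_k^T(H_kH_k^T+P_k)^{-1}$.
\State Set $P_{k-1}=\lambda^2I+\frac1n\sum_{a=1}^nM_k(a)\,(I-Y_kH_k)\,M_k(a)^T$.
\EndFor
\end{algorithmic}
\end{algorithm}

For lists of length $r$ the cost is $\mathcal O(dnr^3)$, the same order as forming the classical cores. To state the error bound, we measure the size of the coefficients and of the local errors along the skeleton by
\begin{align*}
\omega^2&=\sum_{k=1}^{d-1}\E_i\Bigl[\|A_k(i_{\le k},:)\|^2+\|B_k(:,i_{>k})\|^2\Bigr],\\
\xi^2&=\sum_{k=1}^{d-1}\E_i\Bigl[\|(\cE^{(k)}-\cE^{(k-1)})(i_{\le k},\J_{>k})\|^2+\|(\cF^{(k)}-\cF^{(k+1)})(\I_{\le k},i_{>k})\|^2\Bigr].
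\end{align*}

\begin{theorem}\label{thm:sweep}
For every skeleton, every $\lambda>0$, and all coefficient matrices, the links of Algorithm~\ref{alg:link} give
\[
\|\X-\tilde\X\|_\rms\le\|\cE^{(d-1)}\|_\rms+\frac{\xi^2}{2\lambda}+\frac{\lambda\omega^2}{2}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:sweep}. The algorithm never sees $A_k$ or $B_k$, so the bound holds for the best choice of them. The last two terms sum to $\omega\xi$ at $\lambda=\xi/\omega$. Missing this value of $\lambda$ by a factor $t$ costs a factor $(t+1/t)/2$, independently of $d$.

\begin{corollary}\label{cor:cross}
Suppose that each $H_k$ is an invertible $r\times r$ matrix, that the entries of $C_kH_k^{-1}$ and $H_k^{-1}R_k$ are at most $\kappa$ in modulus, and that $\|X_k-C_kH_k^{-1}R_k\|_{\max}\le\eta$ for some $\eta>0$. Then Algorithm~\ref{alg:link} with $\lambda=2\eta/\kappa$ gives a TT of ranks at most $r$ with
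\[
\|\X-\tilde\X\|_\rms\le\bigl(1+4(d-1)r\kappa\bigr)\eta .
\]
\end{corollary}
\begin{proof}
Take $A_k=C_kH_k^{-1}$ and $B_k=H_k^{-1}R_k$. Then $\omega^2\le2(d-1)r\kappa^2$ and $\xi^2\le8(d-1)r\eta^2$.
\end{proof}

For maximum-volume pivots we may take $\kappa=1$, and $\eta$ equal to $(r+1)^2$ times the Chebyshev distance from $\X$ to the tensors of TT ranks at most $r$~\cite{GT}. The overall factor is then $\mathcal O(dr^3)$, whatever the condition numbers of the $H_k$. This bounds the root-mean-square error, whereas the larger factors of~\cite{Sav,Osi} bound every entry.

\subsection{An entrywise variant and a single batch of entries}
We now remove the pivot search. Let $\D$ be any probability distribution on $[n]^d$. Draw $u^1,\dots,u^p,v^1,\dots,v^p$ independently from $\D$ and define the \emph{random skeleton}
\begin{equation}\label{eq:random}
\I_{\le k}=(u^1_{\le k},\dots,u^p_{\le k}),\qquad \J_{>k}=(v^1_{>k},\dots,v^p_{>k}).
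\end{equation}
These lists are nested, so there are at most $dnp^2$ skeleton entries. Their positions are fixed before any value is seen, and they can all be evaluated at once.

\begin{algorithm}[ht]
\caption{TT-Link-E: entrywise evaluation.}\label{alg:entry}
\begin{algorithmic}[1]
\Require Skeleton entries, a parameter $\lambda\ge0$, and a multi-index $i$.
\Ensure An estimate $\hat\X(i)$.
\State If $\lambda>0$, let $c$ minimize $\Phi_i$ in~\eqref{eq:Phi}.
\State If $\lambda=0$, let $c$ be any solution of the whole system~\eqref{eq:system}, and return $0$ if there is none.
\State Return $\hat\X(i)=c_{d-1}M_d(i_d)$.
\end{algorithmic}
\end{algorithm}

Each evaluation solves a banded linear system in $(d-1)p$ unknowns and reads no further entries. The three results below are proved in Appendix~\ref{app:random}.

\begin{theorem}\label{thm:exact}
Let $\X$ have entries in an arbitrary field and TT ranks at most $r$. Let $\D$ be arbitrary, let $\epsilon,\delta\in(0,1)$, and let
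\[
p\ge\frac{4d}{\epsilon}\max\{r,\;4\ln(2d/\delta)\}.
\]
With probability at least $1-\delta$ over the skeleton~\eqref{eq:random}, Algorithm~\ref{alg:entry} with $\lambda=0$ satisfies
\[
\Pr_{i\sim\D}\bigl[\hat\X(i)\ne\X(i)\bigr]\le\epsilon .
\]
\end{theorem}

On words of length $d$, deterministic and weighted automata with $r$ states have TT ranks at most $r$. So do decision trees with $r$ leaves and polynomials with $r$ monomials. The classical algorithms for learning these classes with membership queries are adaptive~\cite{Ang,BBBKV}, and exact identification of finite automata is inherently sequential~\cite{BDGW}. Theorem~\ref{thm:exact} shows that one round of queries suffices for improper probably approximately correct (PAC) learning under any distribution. We are not aware of an earlier result of this kind. Prediction is a linear solve, so it has polylogarithmic arithmetic depth~\cite{Mul}.

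For tensors that are only close to low rank, let $\pi_k$ be the law of $(u_{\le k-1},a)$ and let $\pi_k'$ be the law of $(a,u_{>k+1})$. Here $u\sim\D$, and $a\in[n]$ is uniform and independent of $u$. Define
\[
\eta_k^2=\min_{\operatorname{rank}Z\le r}\ \sum_{x,y}\pi_k(x)\,\pi_k'(y)\,\bigl(X_k(x,y)-Z(x,y)\bigr)^2 .
\]
For uniform $\D$ this is $\eta_k=n^{-d/2}\Delta_k$. Set $\theta=1$ if $\D$ is uniform and $\theta=n$ otherwise. Given any $\eta>0$ with $\eta^2\ge\sum_k\eta_k^2$, we use
\begin{equation}\label{eq:lambda}
\lambda=2p\,\theta\eta/\sqrt{dr}.
\end{equation}

\begin{theorem}\label{thm:stable}
Let $\X$ be any real tensor, let $\D$ be arbitrary, let $\delta\in(0,1)$, and let $p\ge16dr/\delta$. With probability at least $1-\delta$ over the skeleton~\eqref{eq:random} and an independent $i\sim\D$, Algorithm~\ref{alg:entry} with~\eqref{eq:lambda} satisfies
\[
|\X(i)-\hat\X(i)|\le36\,\theta\sqrt{dr}\;\eta/\delta .
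\]
\end{theorem}

An exceptional set is necessary, because a single large entry cannot be found by reading a small part of the tensor. If such spikes are excluded, the same batch yields a TT with a bound over all entries.

\begin{theorem}\label{thm:tt}
Let $\D$ be uniform, let $\delta\in(0,1)$, and assume one of the following.
\begin{enumerate}[label=(\roman*),leftmargin=*,noitemsep]
\item Each $X_k$ has a best approximation of rank at most $r$ whose left and right singular vector matrices have squared row norms at most $\mu r/n^k$ and $\mu r/n^{d-k}$, respectively, and $p\ge8\mu r\ln(2dr/\delta)$.
\item $p\ge dr\,\|\X\|_{\max}^2/\eta^2$.
\end{enumerate}
With probability at least $1-2\delta$ over the skeleton~\eqref{eq:random}, Algorithm~\ref{alg:link} with~\eqref{eq:lambda} gives a TT of ranks at most $p$ with $\|\X-\tilde\X\|_\rms\le12\sqrt{dr}\,\eta/\delta$.
\end{theorem}

In case (i), the choice $\eta=n^{-d/2}\Delta$ gives Frobenius error at most $12\sqrt{dr}\,\Delta/\delta$. Rounding to ranks $r$ costs a further factor $\mathcal O(\sqrt d)$. The bound for the dimension parallel algorithm of~\cite{HQS}, under a related incoherence assumption, contains the factor $(2\sqrt{(r+p)n/p})^{d-1}$. We do not know whether the accuracy of Theorem~\ref{thm:stable} can be reached efficiently from one batch, with a TT as output, when neither (i) nor (ii) holds.

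\section{Examples}\label{sec:ex}
The following examples can be checked by hand. We report no numerical experiments.

\subsection{The classical links do compound errors}
Let $d\ge3$ and $n=2d$. Set $\X(i)=0$ if $\{i_1,i_d\}=\{2j-1,2j\}$ for some $j$, and $\X(i)=1$ otherwise. Let $\I_{\le k}$ and $\J_{>k}$ each consist of the two constant words with letters $2k-1$ and $2k$. Then $H_k$ is the $2\times2$ identity. It has maximum volume, since all entries of $\X$ are $0$ or $1$.

For $1<k<d$, every $M_k(a)$ is the all-ones matrix, and the end factors are nonzero $0/1$ vectors. Thus the classical links give $\tilde\X(i)\ge2^{d-3}$ at every entry. Corollary~\ref{cor:cross} applies with $r=2$, $\kappa=1$, and $\eta=2$, and bounds the error of TT-Link on the same fibers by $16d$.

\subsection{Linear growth in the order is necessary}
Use indices in $\{0,1\}$, let $0<\eta\le1/d$, and compare the all-ones tensor with
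\[
\X(i)=\prod_{k=1}^{d-1}(1-\eta\,i_ki_{k+1}).
\]
Take the zero word as the only pivot in every list. Both tensors satisfy the hypotheses of Corollary~\ref{cor:cross} with $r=\kappa=1$, and all their skeleton entries equal $1$.

With $N=\sum_ki_ki_{k+1}$ we have $1-\X(i)\ge1-e^{-\eta N}\ge\eta N/2$ and $\E_iN=(d-1)/4$. The two tensors are therefore at root-mean-square distance at least $(d-1)\eta/8$. Any method that sees only these skeleton entries has error at least $(d-1)\eta/16$ on one of them.

\subsection{Separate pseudo-inverses fail on random skeletons}
Let $d=3$, let $n=p$ be even, and let $\D$ be uniform. For $\Lambda\ne0$, set $\X(i)=1+\Lambda$ if $i_1=i_3=1$ and $i_2\le n/2$, and $\X(i)=1$ otherwise. The TT ranks are $2$.

With probability at least $(2e)^{-2}$, exactly one $u^\alpha$ begins with $1$, exactly one $v^\beta$ ends with $1$, and both have middle index above $n/2$. Then $M_1,H_1,H_2,M_3$ contain only ones, while $M_2(a)$ has one entry $1+\Lambda$ for each $a\le n/2$. The links $H_k^\dagger$ return $1+\Lambda/p^2$ whenever $i_2\le n/2$. They are wrong on half of the tensor, by an arbitrarily large amount. By Theorem~\ref{thm:exact}, at any fixed confidence level TT-Link-E is exact outside a fraction $\mathcal O(1/p)$ of the entries.

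\appendix
\section{Error analysis of the projection enhanced links}\label{app:format}

\begin{proof}[Proof of Theorem~\ref{thm:link}]
For $1\le k\le d-1$, let $\Q_k$ be the orthogonal projection on tensors that multiplies the $k$th unfolding on the left by $\tilde C_k\tilde C_k^\dagger$. Let $\Q_0$ be the identity, and put $\tilde C_0=Y_0=1$. Since
\[
\tilde C_k(i_{\le k},:)=\tilde C_{k-1}(i_{\le k-1},:)\,Y_{k-1}M_k(i_k),
\]
the range of $\Q_k$ is contained in the range of $\Q_{k-1}$. Hence $\Q_0-\Q_1,\dots,\Q_{d-2}-\Q_{d-1},\Q_{d-1}$ are mutually orthogonal projections that sum to the identity.

By~\eqref{eq:projlink}, $\tilde C_{k-1}\tilde C_{k-1}^\dagger A_{k-1}=\tilde C_{k-1}Y_{k-1}$. Therefore
\[
(\Q_{k-1}\Z^{(k)})(i)=\tilde C_{k-1}(i_{\le k-1},:)\,Y_{k-1}M_k(i_k)\,B_k(:,i_{>k}).
\]
For $k=d$ this tensor is $\tilde\X$. For $k<d$ its $k$th unfolding is $\tilde C_kB_k$, so it lies in the range of $\Q_k$, and $(\Q_{k-1}-\Q_k)\Z^{(k)}=0$. It follows that
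\[
\X-\tilde\X=\sum_{k=1}^{d-1}(\Q_{k-1}-\Q_k)(\X-\Z^{(k)})+\Q_{d-1}(\X-\Z^{(d)}).
\]
The $d$ terms are orthogonal, and the $k$th has norm at most $\tau_k$.
\end{proof}

\begin{lemma}[Volume sampling identities]\label{lem:vol}
Let $U\in\R^{N\times q}$ have orthonormal columns, and let $P=UU^T$. For each $q$-subset $\I$ of rows, put $w_\I=\det U(\I,:)$ and define the linear map $\Pi_\I x=U\operatorname{adj}(U(\I,:))\,x(\I)$. Then
\[
\sum_\I w_\I^2=1,\qquad\sum_\I w_\I\Pi_\I=P,\qquad\sum_\I\Pi_\I^T\Pi_\I=P+q(I-P).
\]
\end{lemma}
\begin{proof}
Let $U^j$ be $U$ with its $j$th column replaced by $x$. By Cramer's rule, the $j$th coordinate of $U^T\Pi_\I x$ is $\det U^j(\I,:)$. The Cauchy--Binet formula gives $\sum_\I w_\I^2=\det U^TU=1$ and
\begin{align*}
\sum_\I w_\I\det U^j(\I,:)&=\det(U^TU^j)=(U^Tx)_j,\\
\sum_\I\det U^j(\I,:)^2&=\det\bigl((U^j)^TU^j\bigr)=(U^Tx)_j^2+\|(I-P)x\|^2 .
\end{align*}
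The first line is the second identity. Summing the second line over $j$ gives the third.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exist}]
Let $U_k$ and $V_k$ contain the leading $\min\{r,n^k,n^{d-k}\}$ left and right singular vectors of $X_k$, and put $U_0=V_d=1$. Draw all pivot sets independently, with probabilities $\det U_k(\I_{\le k},:)^2$ and $\det V_k(\J_{>k},:)^2$. Take
\[
A_k=U_k\,U_k(\I_{\le k},:)^{-1},\qquad B_k=\bigl(V_k\,V_k(\J_{>k},:)^{-1}\bigr)^T .
\]
Fix $k$. Let $w_\I,\Pi_\I,P$ be the objects of Lemma~\ref{lem:vol} for $U_{k-1}$, acting on the first $k-1$ indices. Let $w'_\J,\Pi'_\J,P'$ be those for $V_k$, acting on the last $d-k$ indices. Primed and unprimed operators commute.

If $\I_{\le k-1}=\I$ and $\J_{>k}=\J$ are drawn, then $w_\I w'_\J\Z^{(k)}=\Pi_\I\Pi'_\J\X$. Adding the nonnegative terms with $w_\I w'_\J=0$ and applying Lemma~\ref{lem:vol} with $q\le r$, we get
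\begin{align*}
\E\,\tau_k^2&\le\sum_{\I,\J}\|w_\I w'_\J\X-\Pi_\I\Pi'_\J\X\|_F^2\\
&\le\|\X\|_F^2-2\|PP'\X\|_F^2+\bigl\langle\X,\,(P+r(I-P))(P'+r(I-P'))\X\bigr\rangle\\
&=(1+r)(t_1+t_2)+(1+r^2)\,t_3 ,
\end{align*}
where $t_1,t_2,t_3$ are the squared norms of $(I-P)P'\X$, $P(I-P')\X$, and $(I-P)(I-P')\X$.

Now $t_1+t_3=\Delta_{k-1}^2$ and $t_2+t_3=\Delta_k^2$. Also $1+r\le(r+1)^2/2$ and $1+r^2\le(r+1)^2$. Hence
\[
\E\,\tau_k^2\le\tfrac12(r+1)^2(\Delta_{k-1}^2+\Delta_k^2).
\]
Summing over $1\le k\le d$ shows that some draw has $\sum_k\tau_k^2\le(r+1)^2\Delta^2$. Apply Theorem~\ref{thm:link} to that draw.
\end{proof}

\section{Error analysis of TT-Link}\label{app:sweep}

\subsection{Setup and summation by parts}
Given coefficient matrices and a multi-index $i$, put
\[
c_k^*=A_k(i_{\le k},:),\qquad z_k=B_k(:,i_{>k}),\qquad c_0^*=z_d=1 .
\]
For any row vectors $y_0,\dots,y_{d-1}$ and $1\le k\le d-1$, write
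\[
\rho_k(y)=y_{k-1}M_k(i_k)-y_kH_k,\qquad \phi_k=M_{k+1}(i_{k+1})z_{k+1}-H_kz_k .
\]
The counterpart of $\Phi_i$ for the columns is $\Psi_i=\sum_{k=1}^{d-1}(\|\phi_k\|^2+\lambda^2\|z_k\|^2)$.

By the definition of $\cE^{(k)}$,
\[
c^*_{k-1}M_k(i_k)=(\X-\cE^{(k-1)})(i_{\le k},\J_{>k}),\qquad c_k^*H_k=(\X-\cE^{(k)})(i_{\le k},\J_{>k}),
\]
and the corresponding identities hold for $z_k$ and $\cF^{(k)}$. Thus
\begin{equation}\label{eq:res}
\rho_k(c^*)=(\cE^{(k)}-\cE^{(k-1)})(i_{\le k},\J_{>k}),\qquad
\phi_k=(\cF^{(k)}-\cF^{(k+1)})(\I_{\le k},i_{>k}),
\end{equation}
and
\begin{equation}\label{eq:end}
c^*_{d-1}M_d(i_d)=\X(i)-\cE^{(d-1)}(i),\qquad \E_i\bigl[\Phi_i(c^*)+\Psi_i\bigr]=\xi^2+\lambda^2\omega^2 .
\end{equation}

\begin{lemma}[Summation by parts]\label{lem:parts}
If $y_0=0$, then
\[
y_{d-1}M_d(i_d)=\sum_{k=1}^{d-1}\bigl(y_k\phi_k-\rho_k(y)z_k\bigr).
\]
This identity holds over any field.
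\end{lemma}
\begin{proof}
The $k$th summand equals $y_kM_{k+1}(i_{k+1})z_{k+1}-y_{k-1}M_k(i_k)z_k$, so the sum telescopes.
\end{proof}

In this identity a residual at level $k$ reaches the output through the single vector $z_k$. No product of interpolation operators appears.

\begin{lemma}[Entrywise bound]\label{lem:point}
For $\lambda>0$ and all coefficient matrices, Algorithm~\ref{alg:entry} satisfies
\[
|\X(i)-\hat\X(i)|\le|\cE^{(d-1)}(i)|+\frac{\Phi_i(c^*)+\Psi_i}{2\lambda}.
\]
\end{lemma}
\begin{proof}
Let $\hat c$ minimize $\Phi_i$, and put $y=\hat c-c^*$, so that $y_0=0$. Pythagoras' theorem for this least squares problem gives
\begin{equation}\label{eq:pyth}
\sum_{k=1}^{d-1}\bigl(\|\rho_k(y)\|^2+\lambda^2\|y_k\|^2\bigr)=\Phi_i(c^*)-\Phi_i(\hat c)\le\Phi_i(c^*).
\end{equation}
The $k$th summand in Lemma~\ref{lem:parts} has modulus at most
\begin{equation}\label{eq:amgm}
\|y_k\|\|\phi_k\|+\|\rho_k(y)\|\|z_k\|\le\frac{\lambda^2\|y_k\|^2+\|\phi_k\|^2+\|\rho_k(y)\|^2+\lambda^2\|z_k\|^2}{2\lambda}.
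\end{equation}
Sum over $k$ and use~\eqref{eq:pyth} and~\eqref{eq:end}.
\end{proof}

\subsection{The causal minimizer is a tensor train}
\begin{lemma}[Riccati recursion]\label{lem:riccati}
Algorithm~\ref{alg:link} is well defined. The family $\hat c_k=\hat c_{k-1}M_k(i_k)Y_k$, with $\hat c_0=1$, minimizes $\E_i\Phi_i(c)$ over all causal $c$.
\end{lemma}
\begin{proof}
Suppose $P_k$ is positive definite, and let $D_k=H_kH_k^T+P_k$, so that $Y_kD_k=H_k^T$. For row vectors $w$ and $x$, completing the square gives
\begin{equation}\label{eq:square}
\|w-xH_k\|^2+xP_kx^T=(x-wY_k)D_k(x-wY_k)^T+w(I-Y_kH_k)w^T .
\end{equation}
Taking $x=wY_k$ shows that the symmetric matrix $I-Y_kH_k$ is positive semidefinite. Hence $P_{k-1}\succeq\lambda^2I$, and by induction all the inverses exist.

Let $c$ be causal, and apply~\eqref{eq:square} with $x=c_k$ and $w=w_k:=c_{k-1}M_k(i_k)$. Since $c_{k-1}$ does not depend on $i_k$, line 4 of the algorithm gives
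\[
\E_i\bigl[w_k(I-Y_kH_k)w_k^T\bigr]=\E_i\bigl[c_{k-1}(P_{k-1}-\lambda^2I)c_{k-1}^T\bigr].
\]
Average~\eqref{eq:square} over $i$ and sum over $1\le k\le d-1$. The terms containing $P_1,\dots,P_{d-2}$ cancel, and $P_{d-1}=\lambda^2I$. We obtain
\[
\E_i\Phi_i(c)=P_0-\lambda^2+\sum_{k=1}^{d-1}\E_i\bigl[(c_k-w_kY_k)D_k(c_k-w_kY_k)^T\bigr],
\]
where $P_0$ is a scalar. The sum is nonnegative and vanishes at $\hat c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sweep}]
With $\hat c$ from Lemma~\ref{lem:riccati}, we have $\tilde\X(i)=\hat c_{d-1}M_d(i_d)$. The family $c^*$ is causal, and the causal families form an affine space. So for $y=\hat c-c^*$, relation~\eqref{eq:pyth} holds after averaging each term over $i$.

The vectors $y_k$ and $\rho_k(y)$ depend only on $i_{\le k}$, while $\phi_k$ and $z_k$ depend only on $i_{>k}$. Therefore
\[
\|y_k\phi_k\|_\rms^2\le\E_i\|y_k\|^2\;\E_i\|\phi_k\|^2,\qquad
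\|\rho_k(y)z_k\|_\rms^2\le\E_i\|\rho_k(y)\|^2\;\E_i\|z_k\|^2 .
\]
Apply the triangle inequality to Lemma~\ref{lem:parts}, and then use~\eqref{eq:amgm} with each norm replaced by its root mean square. This gives
\[
\|y_{d-1}M_d(i_d)\|_\rms\le\frac{\E_i[\Phi_i(c^*)+\Psi_i]}{2\lambda}.
\]
The theorem follows from~\eqref{eq:end}.
\end{proof}

\section{Error analysis for random skeletons}\label{app:random}

\subsection{Exact recovery}
\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Call $i$ \emph{covered} if, for every $k$, the row $X_k(i_{\le k},:)$ lies in the row space of $R_k$ and the column $X_k(:,i_{>k})$ lies in the column space of $C_k$. For a covered $i$, choose the coefficients so that
\[
c_k^*R_k=X_k(i_{\le k},:),\qquad C_kz_k=X_k(:,i_{>k}).
\]
Then $\cE^{(k)}$ vanishes at every index with prefix $i_{\le k}$, and $\cF^{(k)}$ vanishes at every index with suffix $i_{>k}$. By~\eqref{eq:res}, $c^*$ solves~\eqref{eq:system} and all $\phi_k$ are zero. Moreover $c_{d-1}^*M_d(i_d)=\X(i)$. If $c$ is any other solution, Lemma~\ref{lem:parts} with $y=c-c^*$ shows that it gives the same value. So the algorithm is exact at covered indices.

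Let $\epsilon'=\epsilon/(2d)$ and fix $k$. Let $m_\alpha$ be the probability, for $i\sim\D$, that $X_k(i_{\le k},:)$ lies outside the span of the first $\alpha$ sampled rows. This sequence is nonincreasing. Call draw $\alpha$ a success if it enlarges the span or if $m_{\alpha-1}\le\epsilon'$. Given the earlier draws, a success has probability at least $\epsilon'$.

If $m_p>\epsilon'$, then every success enlarged the span, and the span is still not the whole row space. Hence there were fewer than $r\le p\epsilon'/2$ successes. By comparison with a binomial variable and Chernoff's bound, this has probability at most $e^{-p\epsilon'/8}\le\delta/(2d)$. The same argument applies to columns. A union bound over the $2(d-1)$ spans shows that, with probability at least $1-\delta$, the uncovered indices have mass at most $2(d-1)\epsilon'\le\epsilon$.
\end{proof}

\subsection{Ridge coefficients}
Put $\nu=\lambda^2/(4p\theta)=p\theta\eta^2/(dr)$. Fix $k$, regard the rows of $X_k$ as elements of $L^2(\pi_k')$, and write $g^0=X_k(i_{\le k},:)$ and $g^\alpha=X_k(u^\alpha_{\le k},:)$ for $1\le\alpha\le p$. Define the row $c_k^*$ of $A_k$ as the minimizer in
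\[
q_k=\min_{c\in\R^p}\ \Bigl\|g^0-\sum_{\alpha=1}^pc_\alpha g^\alpha\Bigr\|_{L^2(\pi_k')}^2+\nu\|c\|^2 .
\]
The residual of this fit is the function $h_k=\cE^{(k)}(i_{\le k},\cdot)$. Set
\[
W_k=\lambda^2\|c_k^*\|^2+2\sum_{\beta=1}^p\Bigl(h_k(v^\beta_{>k})^2+h_k(i_{k+1},v^\beta_{>k+1})^2\Bigr).
\]
By~\eqref{eq:res}, and since $v^\beta_{>d}$ is empty,
\begin{equation}\label{eq:W}
\Phi_i(c^*)\le\sum_{k=1}^{d-1}W_k,\qquad 2p\,\cE^{(d-1)}(i)^2\le W_{d-1}.
\end{equation}

\begin{lemma}[Leave-one-out bound]\label{lem:loo}
Over the random skeleton and an independent $i\sim\D$,
\[
\sum_{k=1}^{d-1}\Pr[q_k>\nu]\le\frac{4dr}{p},\qquad
\sum_{k=1}^{d-1}\E\bigl[W_k\mathbf 1_{\{q_k\le\nu\}}\bigr]\le16\,p\,\theta^2\eta^2 .
\]
\end{lemma}
\begin{proof}
Let $G$ be the Gram matrix of $g^0,\dots,g^p$, and let $\ell_k=[G(G+\nu I)^{-1}]_{00}$. The Schur complement formula gives $[(G+\nu I)^{-1}]_{00}=1/(q_k+\nu)$, so
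\[
\ell_k=\frac{q_k}{q_k+\nu}.
\]
The $g^\alpha$ are independent and identically distributed, so $(p+1)\E\ell_k=\E\operatorname{tr}[G(G+\nu I)^{-1}]$.

Let $Z$ attain the minimum defining $\eta_k$. The $r$ largest eigenvalues of $G$ contribute at most $r$ to the trace. By the Eckart--Young theorem, the other eigenvalues sum to at most the total squared distance from $g^0,\dots,g^p$ to the corresponding rows of $Z$. The law of $i_{\le k}$ is pointwise at most $\theta\pi_k$, so each of these squared distances has mean at most $\theta\eta_k^2$. Hence
\begin{equation}\label{eq:lev}
\E\ell_k\le\frac{r}{p+1}+\frac{\theta\eta_k^2}{\nu},\qquad\sum_{k=1}^{d-1}\E\ell_k\le\frac{2dr}{p}.
\end{equation}
Since $q_k>\nu$ means $\ell_k>1/2$, Markov's inequality gives the first claim.

Now condition on $u^1,\dots,u^p$ and $i_{\le k}$, which determine $c_k^*$, $h_k$, and $q_k$. The conditional laws of $v^\beta_{>k}$ and of $(i_{k+1},v^\beta_{>k+1})$ are both pointwise at most $\theta\pi_k'$. Indeed, they equal $\pi_k'$ for uniform $\D$. In general, each gives $(a,y)$ probability at most $\Pr[v^\beta_{>k+1}=y]=n\pi_k'(a,y)$. So the conditional mean of $W_k$ is at most
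\[
\lambda^2\|c_k^*\|^2+4p\theta\|h_k\|_{L^2(\pi_k')}^2=\lambda^2q_k/\nu .
\]
When $q_k\le\nu$, this is at most $2\lambda^2\ell_k$. By~\eqref{eq:lev}, the second sum is at most $4\lambda^2dr/p=16p\theta^2\eta^2$.
\end{proof}

Define $B_k$ in the same way from the columns of $X_k$, regarded as elements of $L^2(\pi_k)$. Reversing the order of the indices exchanges the two constructions. This gives quantities $q_k'$ and $W_k'$ that satisfy Lemma~\ref{lem:loo}, with $\Psi_i\le\sum_kW_k'$.

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
Let $W=64p\theta^2\eta^2/\delta$. By Lemma~\ref{lem:loo}, some $q_k$ exceeds $\nu$ with probability at most $\delta/4$. By Markov's inequality, $\sum_kW_k\mathbf 1_{\{q_k\le\nu\}}$ exceeds $W$ with probability at most $\delta/4$. The same holds for the columns. So, with probability at least $1-\delta$, both $\sum_kW_k$ and $\sum_kW_k'$ are at most $W$. Lemma~\ref{lem:point} and~\eqref{eq:W} then give
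\[
|\X(i)-\hat\X(i)|\le\sqrt{\frac{W}{2p}}+\frac W\lambda=\sqrt{\frac{32}{\delta}}\,\theta\eta+\frac{32\,\theta\sqrt{dr}\,\eta}{\delta}.
\]
Since $dr\ge2$, this is at most $36\,\theta\sqrt{dr}\,\eta/\delta$.
\end{proof}

\subsection{A tensor train from the same batch}
\begin{proof}[Proof of Theorem~\ref{thm:tt}]
Here $\theta=1$ and $\eta\ge n^{-d/2}\Delta$.

\emph{Case (i).} Let $U_k$ and $V_k$ be the singular vector matrices in the hypothesis, and let $N_k=(I-U_kU_k^T)X_k$, so that $\|N_k\|_F=\Delta_k$. We use the matrix Chernoff bound~\cite{Tro} in the following form. Suppose independent positive semidefinite matrices of order at most $r$ have norms at most $L$, and their sum has mean $I$. Then the sum has an eigenvalue below $1/2$ with probability at most $re^{-1/(8L)}$.

Apply this to the matrices $(n^k/p)\,U_k(u^\alpha_{\le k},:)^TU_k(u^\alpha_{\le k},:)$, with $L=\mu r/p$, and likewise to $V_k$. Both events
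\[
\Omega_u=\bigl\{\|U_k(\I_{\le k},:)^\dagger\|_2^2\le2n^k/p\ \ \forall k\bigr\},\qquad
\Omega_v=\bigl\{\|V_k(\J_{>k},:)^\dagger\|_2^2\le2n^{d-k}/p\ \ \forall k\bigr\},
\]
in which we also require the sampled matrices to have full column rank, then hold together with probability at least $1-\delta$.

Take $A_k=U_kU_k(\I_{\le k},:)^\dagger$ and $B_k=(V_kV_k(\J_{>k},:)^\dagger)^T$. On $\Omega=\Omega_u\cap\Omega_v$ we have $\omega^2\le4dr/p$. On $\Omega_u$, the $k$th unfolding of $\cE^{(k)}$ is $N_k-A_kN_k(\I_{\le k},:)$, and its two terms are orthogonal. Hence
\[
\E\bigl[\mathbf 1_{\Omega_u}\|\cE^{(k)}\|_F^2\bigr]\le\Delta_k^2+\frac{2n^k}{p}\,\E\|N_k(\I_{\le k},:)\|_F^2=3\Delta_k^2 .
\]
The $v^\beta$ are uniform and independent of $\Omega_u$ and of all $\cE^{(k)}$. Averaging over them turns the row part of $\xi^2$ into
\[
p\sum_k\|\cE^{(k)}-\cE^{(k-1)}\|_\rms^2\le4p\sum_k\|\cE^{(k)}\|_\rms^2 .
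\]
The column part is symmetric, so $\E[\mathbf 1_\Omega\,\xi^2]\le24p\eta^2$. Theorem~\ref{thm:sweep} and~\eqref{eq:lambda} give
\[
\E\bigl[\mathbf 1_\Omega\|\X-\tilde\X\|_\rms\bigr]\le\sqrt3\,\eta+6\sqrt{dr}\,\eta+4\sqrt{dr}\,\eta\le12\sqrt{dr}\,\eta .
\]
Markov's inequality completes this case.

\emph{Case (ii).} Use the ridge coefficients. The choice $c=0$ shows that $q_k\le\|\X\|_{\max}^2\le\nu$ always, and likewise $q_k'\le\nu$. Lemma~\ref{lem:loo}, \eqref{eq:W}, and~\eqref{eq:end} then give
\[
\E[\xi^2+\lambda^2\omega^2]\le32p\eta^2,\qquad\E\|\cE^{(d-1)}\|_\rms^2\le8\eta^2 .
\]
By Theorem~\ref{thm:sweep}, the expected error is at most $\sqrt8\,\eta+8\sqrt{dr}\,\eta\le12\sqrt{dr}\,\eta$. Apply Markov's inequality again.
\end{proof}

\end{document}
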